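# Optimality of Strong Ridge Regularization among Convex Methods for Multiclass Classification with Corrupted Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear classifiers trained on a high-dimensional mixture of $k$ Gaussians in which a fraction $c$ of each class is mislabeled. Ghane, Akhtiamov and Hassibi showed that, for the square loss, ridge regularization with $\lambda\to\infty$ is the best choice of convex regularizer when $c=0$ or the noise variance is $\sigma^2=o(n)$. We remove both restrictions and also optimize over the loss. For every $\sigma$ and every $c<1-1/k$, no class-symmetric convex program with a one-vs-all structure or a shift-invariant loss asymptotically improves on the error of strong ridge regression. The bound holds for the error at any fixed positive relative margin, and for the ordinary error provided that no two weight vectors asymptotically coincide. It requires no smoothness, strong convexity or bound on the solution. When $c>0$ and $\sigma^2$ is proportional to $n$, an explicit estimator outside this family does strictly better, so the bound is not information-theoretic. We also show that convex programs with one-bit or sparse solutions cannot attain a larger margin than a rounding of the ridge solution.

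## 1 Introduction

Large training sets usually contain wrong labels, and classifiers are usually fitted to them by minimizing a convex loss plus a convex regularizer. Both can be chosen in many ways. Which choice copes best with the corruption? Can cross-entropy, a robust loss or a specially designed regularizer do better than least squares? If the weights must be sparse or quantized, is it better to impose this during training or afterwards?

Ghane, Akhtiamov and Hassibi [1] address the choice of regularizer for the square loss and a Gaussian mixture model (GMM). Their Theorem 4.1 states that $\lambda\|\cdot\|_2^2$ with $\lambda\to\infty$ is optimal if $\sigma^2=o(n)$ or $c=0$. In the first case the class means can be estimated consistently, and the corruption has no first-order effect. In the second case there is no corruption. Their theorem therefore leaves open the regime where $c>0$ and $\sigma^2$ is of order $n$, in which wrong labels change the limiting error.

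That regime needs a different argument, because strong ridge regression is no longer optimal among all algorithms (Theorem 4.4). A proof has to use convexity. We give one that applies to general convex losses, including cross-entropy and the multiclass hinge losses, and to arbitrary regularization strength (Theorem 4.1). It rests on a structural result: as seen by the solution of a convex program, the class means look like those of a mixture with a weaker signal (Theorem 4.2). The same result gives the limits of one-bit and sparse solutions (Corollary 4.3).

## 2 Related works

The closest work is [1], whose model we use. Its binary predecessor [2] computes the error of least squares with separable regularizers and corrupted labels. El Firdoussi and Seddik [3] analyze binary ridge regression with noisy labels and optimize over a two-parameter reweighting of the labels. None of these papers optimizes over general convex losses.

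For clean labels and balanced isotropic classes, the class-averaging classifier is Bayes optimal. See [4, 5] for two classes and [6] for $k$ classes. Mignacco et al. [5] also show that infinite ridge regularization reaches this performance. Thus the case $c=0$ of our theorem is essentially known. The Bayes risk of binary mixtures with missing or uncertain labels is studied in [4, 7], and the idea that unlabeled structure carries additional information underlies our Theorem 4.4.

Mai and Liao [8] prove that the square loss is optimal among smooth convex losses for binary mixtures with clean labels and ridge regularization. As in their work, our final step bounds the correlation of a dual vector with the labels. Van Rooyen, Menon and Williamson [9] show that the linear loss, which is the strong ridge limit of convex margin losses, is robust to symmetric label noise. This does not compare its high-dimensional test error with that of other losses. Celentano and Montanari [10] establish a barrier for a large class of convex penalties in linear regression with the square loss. Their barrier comes from the prior on the signal. Here the prior is Gaussian, and the barrier comes from the hidden true labels.

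Exact asymptotics for individual multiclass programs are available through approximate message passing [11] and the recent matrix version of the Convex Gaussian Min-Max Theorem [12]. The latter assumes bounded feasible sets, and a further stability condition for statements about solutions. Our bound is uniform over programs whose solutions need not be bounded or concentrated, and we use neither tool. We do borrow the conic view of Gaussian convex programs [13] and the blowing-up method of information theory [14].

## 3 Setup and preliminaries

### 3.1 The Gaussian mixture model with corruption

Let $M\in\mathbb R^{k\times d}$ have the class means $\mu_1^T,\dots,\mu_k^T$ as rows. Let $\tilde Y,Y\in\mathbb R^{n\times k}$ be the one-hot matrices of true and observed labels. The learner sees $Y$ and
$$X=\tilde YM+\sigma Z,$$
where $Z$ has iid $\mathcal N(0,1)$ entries and is independent of $M$.

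As in the proofs of [1], the label counts are exact. Each class has $n/k$ points. Of these, $(1-c)n/k$ are labeled correctly and $cn/(k(k-1))$ receive each wrong label. We let $n$ range over values for which these counts are integers, and regard $Y$ and $\tilde Y$ as fixed.

Write $P=I_k-\mathbf 1\mathbf 1^T/k$ and $\bar\mu=M^T\mathbf 1/k$. The columns of $W$, $V$, $Y$ are $w_\ell$, $v_\ell$, $Y_\ell$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

### 3.2 Gaussian concentration

Let $g$ be a standard Gaussian vector in a Euclidean space. A $1$-Lipschitz function of $g$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ [15]. Applying this to $\pm\operatorname{dist}(g,E)$, for a set $E$ of probability $p>0$, gives
$$\mathbb P\Big(\operatorname{dist}(g,E)>\sqrt{2\log(1/p)}+s\Big)\le e^{-s^2/2}.\tag{1}$$
If $E=-E$, the formula for the Gaussian density and the bound $\cosh\ge1$ give
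$$\mathbb P(g\in E+h)\ge e^{-\|h\|^2/2}\,\mathbb P(g\in E).\tag{2}$$
We also use the standard exponential tail bounds for operator norms and Gram matrices of Gaussian matrices.

### 3.3 Classification error for linear classifiers

Weights $W\in\mathbb R^{d\times k}$ and intercepts $b\in\mathbb R^k$ assign to a point $x$ the smallest index $\ell$ that maximizes the score $w_\ell^Tx+b_\ell$. The error $P_e(W,b)$ is the probability, given $M$ and the training data, that a fresh point $x\sim\mathcal N(\mu_j,\sigma^2I)$ with $j$ uniform is not assigned to $j$. We write $P_e(W)=P_e(W,0)$.

For iid standard normal $g_1,\dots,g_k$, put
$$Q_k(a)=\mathbb P\Big(g_1+\sqrt2\,a<\max_{j\ge2}g_j\Big).$$
For $a\ge0$ this is the Bayes error of $k$ equally likely Gaussians with identity covariance whose means are at pairwise distance $2a$. The function $Q_k$ is smooth, and $Q_k'<0$.

### 3.4 Overview of approach

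We study the estimators
$$\hat W=\arg\min_W\; L(XW)+f(W),\tag{3}$$
where the strength $\lambda$ is absorbed into $f$. If there are several minimizers, $\hat W$ is the one of least Frobenius norm. If there is none, statements about $\hat W$ are vacuous.

A separating hyperplane attaches a dual certificate $U(X)\in\mathbb R^{n\times k}$ to the data. Whenever the optimal value at $X$ is at most the optimal value at $X'$, it satisfies
$$\langle U(X'),(X-X')\hat W(X)\rangle\ge0.$$
This inequality mentions neither $L$ nor $f$, and it is unaffected by the sizes of $U$ and $\hat W$.

Suppose that $\hat W$ performs too well on an event that is not exponentially rare. We split that event at the median of the optimal value. By (1), almost every data matrix is close to both halves. The inequality therefore holds approximately under any coupling of two copies of the data.

Rotating the Gaussian matrices that carry the signal shows that $\hat W$ learns about the means only through the correlation of $U$ with the true labels. Shuffling the true labels within each observed class shows that $U$ cannot exploit the part of the true labels that is not explained by $Y$. Together these facts give the bound.

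## 4 Main Results

### 4.1 Assumptions and notation

- **(A1)** The data follow Section 3.1, with $k\ge2$ and $0\le c<1-1/k$ fixed.
- **(A2)** The columns of $M$ are iid $\mathcal N(0,(1-r)I+r\mathbf 1\mathbf 1^T)$, with $-\frac1{k-1}\le r<1$ fixed.
- **(A3)** The dimension $d$ is a fixed positive multiple of $n$.
- **(A4)** The functions $L$ and $f$ are closed, proper and convex, with values in $\mathbb R\cup\{+\infty\}$. They are deterministic, but may depend on $Y$ and on $n,d,k,\sigma,c,r$. Whenever permutation matrices $\rho\in\mathbb R^{n\times n}$ and $\pi\in\mathbb R^{k\times k}$ satisfy $\rho Y=Y\pi$, we have $L(\rho V\pi^T)=L(V)$ and $f(W\pi^T)=f(W)$.
- **(A5)** One of the following holds.
  - **(a)** *Shift-invariant loss:* $L(V+z\mathbf 1^T)=L(V)$ for all $z\in\mathbb R^n$.
  - **(b)** *One-vs-all:* $L(V)=\sum_\ell L_0(v_\ell,Y_\ell)$ and $f(W)=\sum_\ell f_0(w_\ell)$, where $L_0(\rho v,\rho y)=L_0(v,y)$ for all permutations $\rho$.

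The symmetry in (A4) says that the program does not depend on the order of the samples or the names of the classes. Case (a) covers cross-entropy and soft- or hard-margin multiclass SVMs. The regularizer may couple the classes, as the nuclear norm and the group LASSO do. Case (b) covers all the estimators of [1], as well as one-vs-all logistic, hinge and Huber losses and minimum-norm interpolation.

Define
$$\theta=1-\frac{ck}{k-1},\qquad \tau=\frac{n(1-r)}{k\sigma^2},\qquad \beta=\frac{\sqrt{d(1-r)}}{\sigma},\qquad t_*=\sqrt{\frac{\tau\theta^2}{1+\tau\theta^2}},\qquad a_*=\frac{t_*\beta}{\sqrt2}.$$

We measure the scale of the weights by $\nu_\ell=\|\hat WP\|_F$ in case (a), and by $\nu_\ell=\|\hat w_\ell\|$ in case (b). The normalized solution $\bar W$ is $\hat WP/\|\hat WP\|_F$ in case (a), and has columns $\hat w_\ell/\|\hat w_\ell\|$ in case (b), with $0/0=0$. In both cases
$$\hat w_j-\hat w_\ell=\nu_j\bar w_j-\nu_\ell\bar w_\ell.\tag{4}$$

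We call $\hat W$ *$\epsilon$-separated* if $\|\hat w_j-\hat w_\ell\|\ge\epsilon(\nu_j+\nu_\ell)$ for all $j\ne\ell$. The *$\epsilon$-margin error* $P_e^\epsilon(\hat W,b)$ is the probability that a fresh point is misclassified, or that the score of its class $j$ exceeds that of some $\ell\ne j$ by less than $\epsilon\sigma(\nu_j+\nu_\ell)$.

Finally, let $\Gamma=PM/\sqrt{1-r}$ and
$$R_1=\sqrt{\tfrac kn}\,YP,\qquad R_2=\sqrt{\tfrac{k}{n(1-\theta^2)}}\,(\tilde Y-\theta Y)P,\qquad R_3=\sqrt\tau\big(\theta R_1+\sqrt{1-\theta^2}\,R_2\big).$$
Put $G_1=R_1^TZ$, $G_2=R_2^TZ$ and $G_3=\Gamma$. If $c=0$, set $R_2=0$ and let $G_2$ be a copy of $\Gamma$ independent of everything else. Appendix A shows that the $G_i$ are independent standard Gaussians in the space $\mathcal G=\{G\in\mathbb R^{k\times d}:PG=G\}$. For a unit vector $\xi\in\mathbb R^3$, write $G_\xi=\sum_i\xi_iG_i$.

### 4.2 The optimal loss, regularizer and $\lambda$

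As $\lambda\to\infty$, the rescaled ridge solution $\lambda(X^TX+\lambda I)^{-1}X^TY$ tends to $X^TY$.

**Theorem 4.1.** *Assume (A1)–(A3).*

1. *For every sequence $\sigma=\sigma_n>0$, we have $P_e(X^TY)-Q_k(a_*)\to0$ in probability.*
2. *For every $\epsilon>0$ there are $\gamma>0$ and $n_0$, depending only on $\epsilon,k,c,r,d/n$, with the following property. For all $n\ge n_0$, all $\sigma>0$ and all $(L,f)$ satisfying (A4)–(A5), with probability at least $1-e^{-\gamma n}$,*
$$\inf_bP_e^\epsilon(\hat W,b)\ge Q_k(a_*)-\epsilon,\tag{5}$$
$$\inf_bP_e(\hat W,b)\ge Q_k(a_*)-\epsilon\quad\text{if $\hat W$ is $\epsilon$-separated.}\tag{6}$$
3. *The separation condition in (6) can be dropped if $k=2$ and (A5a) holds, if $c=0$, or, for large $n$, if $\sigma^2=o(n)$.*

Part 3 recovers both regimes of [1] with no extra condition. It also settles the usual binary formulation, which has a single weight vector $w=w_1-w_2$, for every convex margin loss and every even convex regularizer.

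### 4.3 The Replacement Theorem for convex programs

The lower bound follows from the next theorem. It says that, when tested against $\hat W$, the centered means $\Gamma$ can be replaced by a Gaussian matrix whose scale is at most $t_*$.

**Theorem 4.2.** *Assume (A1)–(A3). For every $\epsilon>0$ there are $\gamma>0$ and $n_0$ such that, for all $n\ge n_0$, all $\sigma^2\ge\epsilon n$ and all $(L,f)$ satisfying (A4)–(A5), the following hold with probability at least $1-e^{-\gamma n}$.*

1. *There are $t\in[0,t_*]$ and a unit vector $\xi\in\mathbb R^3$, possibly random, such that*
$$\|(\Gamma-tG_\xi)\bar W\|_F\le\epsilon\sqrt d.$$
2. *In case (b), $\langle\Gamma\bar w_j,\Gamma\bar w_\ell\rangle\le\epsilon d$ for all $j\ne\ell$.*

Part 2 shows what separation excludes in the one-vs-all case. If the pair $j,\ell$ violates $\delta$-separation for some $\delta<1$, then $\|\bar w_j-\bar w_\ell\|\le4\delta$, and hence $\|\Gamma\bar w_j\|^2\le(\epsilon+O(\delta))d$. So two weight vectors can merge only if each, taken alone, is asymptotically unable to distinguish any two classes.

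### 4.4 Compression and sharpness

For $WP\ne0$, define the margin
$$a(W)=\frac{\operatorname{tr}(PMW)}{\sigma\sqrt{2(k-1)}\,\|WP\|_F}.$$
When $\mu_j^T(w_j-w_\ell)$ and $\|w_j-w_\ell\|$ do not depend on the pair $j\ne\ell$, this equals $\mu_j^T(w_j-w_\ell)/(\sigma\|w_j-w_\ell\|)$, the quantity by which [1] compares classifiers. For a nonempty deterministic set $\mathcal C=\mathcal C_n$ of matrices with $WP\ne0$, such as sparse or one-bit matrices, define the normalized Gaussian width
$$\mathfrak w(\mathcal C)=\mathbb E\sup_{W\in\mathcal C}\frac{\operatorname{tr}(\Gamma W)}{\sqrt{(k-1)d}\,\|WP\|_F}.$$

**Corollary 4.3.** *Assume (A1)–(A5), with $\sigma^2/n$ fixed. For every $\epsilon>0$, with probability tending to one,*
$$a(\hat W)\le a_*\mathfrak w(\mathcal C)+\epsilon\quad\text{if $\hat W$ belongs to $\mathcal C$ and is $\epsilon$-separated.}$$
*Conversely, let $W^\flat\in\mathcal C$ be a function of $X^TYP$ that maximizes, up to $o(1)$, the cosine of the angle between $WP$ and $X^TYP$. Then $a(W^\flat)=a_*\mathfrak w(\mathcal C)+o_P(1)$.*

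For example, if $k=2$ and $w_1-w_2$ must be a multiple of a sign vector, then $\mathfrak w(\mathcal C)=\sqrt{2/\pi}$. The bound $\sqrt{2/\pi}\,a_*$ is attained by $\operatorname{sign}(X^T(Y_1-Y_2))$.

The last result shows that Theorem 4.1 fails for general algorithms, and also for convex programs without symmetry.

**Theorem 4.4.** *Assume (A1)–(A3), with $c>0$ and $\sigma^2/n$ fixed. For every sufficiently small $h>0$ there is $\delta>0$ such that*
$$W_h=\Big(I+\frac{h}{d\sigma^2}X^TX\Big)X^TY$$
*satisfies $P_e(W_h)\le Q_k(a_*)-\delta$ with probability tending to one. For $k=2$, the same holds for a ridge-regularized convex program that uses different losses for $w_1$ and $w_2$.*

## 5 Conclusion

Within the family (A4)–(A5), and in the sense of Theorem 4.1, the square loss with strong ridge regularization is optimal for every noise variance and every corruption rate below $1-1/k$. When $c>0$ and $\sigma^2$ is proportional to $n$, the data contain information that these programs cannot use.

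Outside the cases in part 3 of Theorem 4.1, we have not proved (6) for solutions whose weight vectors merge. Only the margin bound (5) applies to them. We have also not treated unbalanced classes, or the combination of a loss that is not shift-invariant with a regularizer that couples the classes.

## Appendix A. Decomposition of the data

By (A2), $\Gamma$ is standard Gaussian in $\mathcal G$ and is independent of $\bar\mu$. Write $\bar\mu/\sigma=\tau_0g_0/\sqrt n$, where $g_0\sim\mathcal N(0,I_d)$ and $\tau_0^2=\tau(1+(k-1)r)/(1-r)$.

Collect the randomness in the standard Gaussian vector $\omega=(Z,\Gamma,g_0)$. When $c=0$, $\omega$ also includes $G_2$, which we suppress in the notation. Since $R_3=\sqrt{\tau k/n}\,\tilde YP$,
$$\mathsf X(\omega):=X/\sigma=Z+R_3\Gamma+\frac{\tau_0}{\sqrt n}\mathbf 1g_0^T.\tag{7}$$
For bounded $\tau$, this linear map has bounded Lipschitz constant in the Frobenius norm.

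The label counts give
$$Y^TY=\tilde Y^T\tilde Y=\tfrac nkI,\qquad Y^T\tilde Y=\tfrac nk\big(\theta P+\mathbf 1\mathbf 1^T/k\big).$$
Hence $R_1^TR_1=P$, $Y^TR_2=0$ and $\mathbf 1^TR_i=0$. If $c>0$, also $R_2^TR_2=P$. It follows that $G_1,G_2,G_3$ are independent standard Gaussians in $\mathcal G$.

Stack them into $G\in\mathbb R^{3k\times d}$, and let $R=[R_1\ R_2\ R_3]$. Projecting $Z$ onto the ranges of $R_1$ and $R_2$ gives
$$\mathsf X=\mathsf X_0+RG,\tag{8}$$
where $\mathsf X_0$ depends only on the components of $\omega$ orthogonal to $G$.

Every class permutation $\pi$ preserves the label counts. So there is a row permutation $\rho_\pi$ with $\rho_\pi Y=Y\pi$ and $\rho_\pi\tilde Y=\tilde Y\pi$. Then $\rho_\pi R_i=R_i\pi$, and the linear isometry $T_\pi\omega=(\rho_\pi Z,\pi\Gamma,g_0)$ satisfies
$$\mathsf X(T_\pi\omega)=\rho_\pi\mathsf X(\omega).\tag{9}$$

## Appendix B. The Certificate Lemma

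Define
$$F(W,V)=\begin{cases}L(V)+f(W)&\text{in case (a)},\\ \max_\ell\,[L_0(v_\ell,Y_\ell)+f_0(w_\ell)]&\text{in case (b)}.\end{cases}$$
In both cases $F(W\pi,\rho^TV\pi)=F(W,V)$ whenever $\rho Y=Y\pi$. When $\hat W$ exists, put $\operatorname{val}(X)=F(\hat W,X\hat W)$.

**Lemma B.1.** *Assume (A4)–(A5), and let $f$ be strictly convex. If $\operatorname{val}(X')=\inf F$, then $\hat W(X')$ is the unique minimizer of $f$. Otherwise there is $U=U(X')\in\mathbb R^{n\times k}$ with $\|U\|_F=1$ and the following properties.*

1. *In case (a), $U=UP$. In case (b), $U$ has exactly one nonzero column.*
2. *If $\operatorname{val}(X)\le\operatorname{val}(X')$ and $\rho Y=Y\pi$, then*
$$\big\langle\rho U\pi^T,\,(X-\rho X')\bar W(X)\big\rangle\ge0.\tag{10}$$

*Proof.* In case (a), $\inf F=\inf L+\inf f$, which gives the first assertion. In case (b), the $k$ functions inside the maximum have the same infimum by symmetry, and it equals $\inf F$. If the maximum takes this value, then so does each of the $k$ functions. Thus every column minimizes $f_0$.

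Now let $\operatorname{val}(X')>\inf F$, and consider case (a). The convex set $\{F<\operatorname{val}(X')\}$ is nonempty and disjoint from the subspace $\{(W,X'W)\}$. By the separating hyperplane theorem, some nonzero linear functional vanishes on the subspace and is nonnegative on the set. It has the form $(W,V)\mapsto\langle U,V-X'W\rangle$ with $U\ne0$, and we normalize $U$.

By convexity, every point with $F\le\operatorname{val}(X')$ is a limit of points with $F<\operatorname{val}(X')$. Therefore
$$\langle U,V-X'W\rangle\ge0\quad\text{whenever }F(W,V)\le\operatorname{val}(X').\tag{11}$$
This sublevel set is invariant under $V\mapsto V+z\mathbf 1^T$, which forces $U\mathbf 1=0$.

In case (b), apply the same separation argument to the single-column problem of an index $\ell$ that attains the maximum in $\operatorname{val}(X')$. It yields a unit vector $u$, and $U=ue_\ell^T$ satisfies (11).

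Finally, let $\hat W=\hat W(X)$ and substitute $(\hat W\pi,\rho^TX\hat W\pi)$ into (11). This gives (10) with $\hat W$ in place of $\bar W$. By property 1, the inner product involves only $\hat WP$ in case (a), and only one column of $\hat W$ in case (b). We may therefore normalize. ∎

We fix a measurable selection of $U(\cdot)$, and likewise take the selections below to be measurable.

## Appendix C. Proof of Theorem 4.2

We may assume $\epsilon\le1$. Call an outcome *bad* if one of the two conclusions fails. If the theorem is false, there is a sequence of sizes $n\to\infty$, variances $\sigma^2\ge\epsilon n$ and programs for which $\mathbb P(\text{bad})=e^{-o(n)}$. Since $\tau$ is bounded, we may assume $\tau\to\tau_\infty<\infty$. Then $t_*$ tends to a limit $t_\infty$.

### C.1 Reduction to limiting overlaps

*Strict convexity.* If a closed proper convex function has a minimizer, then the minimizer of its sum with $\eta\|\cdot\|^2$ converges to its least-norm minimizer as $\eta\downarrow0$ [16]. Adding $\eta\|W\|_F^2$ to $f$ preserves (A4)–(A5).

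Each nonzero column of $\bar W$ is the limit of the corresponding perturbed column. The remaining perturbed columns can only increase $\|(\Gamma-tG_\xi)\bar W\|_F$. Badness is given by strict inequalities, and $(t,\xi)$ ranges over a compact set. So a bad outcome stays bad for all small $\eta$. By Fatou's lemma, for each $n$ some $\eta>0$ retains at least half of the probability. We may thus assume that $f$ is strictly convex.

*Discarding rare events.* If $\operatorname{val}(X)=\inf F$, then $\bar W$ equals a deterministic matrix $\bar W_0$ by Lemma B.1. Such an outcome can be bad only if $\|\Gamma\bar W_0\|_F>\epsilon\sqrt d$, which has exponentially small probability. We discard these outcomes. We also discard those on which $\|Z\|_{op}$ or $\|G\|_F$ exceeds $C\sqrt n$, for a large constant $C$. The remaining bad outcomes have probability $e^{-o(n)}$, and each has a certificate $U$.

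*Fixing the overlaps.* On these outcomes the triple $(R^TU,\ G\bar W/\sqrt d,\ U^TU)$ lies in a bounded set of fixed dimension. Partition this set into $n^{O(1)}$ cells of diameter $1/n$, choose the most likely cell, and pass to a subsequence. We obtain sets $E=E_n$ of bad outcomes, with $\mathbb P(E)=e^{-o(n)}$, on which uniformly
$$R^TU\to A,\qquad G\bar W/\sqrt d\to B,\qquad U^TU\to K.$$
In case (b), we also arrange that the nonzero column of $U$ has a fixed index $\ell_*$.

The matrices $A,B\in\mathbb R^{3k\times k}$ have blocks $A_i=PA_i$ and $B_i=PB_i$, and $\operatorname{tr}K=1$. Let $A^\pi$ have blocks $\pi A_i\pi^T$, and let $K^\pi=\pi K\pi^T$.

It suffices to prove that
$$B_3=t\sum_i\xi_iB_i\quad\text{for some }t\in[0,t_\infty]\text{ and some unit }\xi,\tag{12}$$
$$\langle B_3e_j,B_3e_\ell\rangle\le0\quad\text{for }j\ne\ell,\text{ in case (b).}\tag{13}$$
Indeed, with $\min(t,t_*)$ in place of $t$, these show that no outcome in $E$ is bad for large $n$. This is a contradiction.

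### C.2 Splitting and blowing up

Let $E_-$ and $E_+$ be the parts of $E$ on which $\operatorname{val}$ is at most, and at least, a median of its conditional law on $E$. Each has probability at least $\mathbb P(E)/2$.

Fix $\pi$. Let $N_-$ and $N_+$ be the $\delta_n\sqrt n$-neighborhoods of $E_-$ and $T_\pi E_+$. By (1), we can choose $\delta_n\to0$ so that
$$\mathbb P(\omega\notin N_\pm)\le\mathbb P(E)/n.\tag{14}$$

For $\omega\in N_-$, choose a point of $E_-$ within distance $\delta_n\sqrt n$, and let $W[\omega]$ be its normalized solution. For $\omega'\in N_+$, choose $\omega_+\in E_+$ with $T_\pi\omega_+$ within that distance of $\omega'$. Put $U[\omega']=\rho_\pi U\pi^T$, where $U$ is the certificate at $\omega_+$. Uniformly in $\omega\in N_-$ and $\omega'\in N_+$,
$$\frac{G(\omega)W[\omega]}{\sqrt d}=B+o(1),\qquad R^TU[\omega']=A^\pi+o(1),\qquad U[\omega']^TU[\omega']=K^\pi+o(1).\tag{15}$$

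Let $\Pi$ be any row permutation with $\Pi Y=Y$. Apply (10) to the two chosen points with $\rho=\Pi\rho_\pi$. Using (9) and the Lipschitz property of $\mathsf X$, we get, uniformly in $\omega\in N_-$, $\omega'\in N_+$ and $\Pi$,
$$\big\langle\Pi U[\omega'],\,(\mathsf X(\omega)-\Pi\mathsf X(\omega'))W[\omega]\big\rangle\ge-o(\sqrt n).\tag{16}$$

### C.3 Three couplings

Each of the following lemmas holds for every $\pi$.

**Lemma C.1.** *The matrix $S_\pi=B(A^\pi)^T$ is symmetric and positive semidefinite.*

*Proof.* The columns of $G$ are iid standard Gaussians in $\mathcal S=(\operatorname{range}P)^3\subset\mathbb R^{3k}$. The columns of $B$ and $A^\pi$ lie in $\mathcal S$, so we may regard $S_\pi$ as an operator on $\mathcal S$.

Let $O$ be an orthogonal map of $\mathcal S$, and obtain $\omega'$ from $\omega$ by replacing $G$ with $OG$. Both $\omega$ and $\omega'$ are standard Gaussian. By (14), some outcome has $\omega\in N_-$ and $\omega'\in N_+$. By (8),
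$$\mathsf X(\omega)-\mathsf X(\omega')=R(I-O)G.$$
Divide (16), with $\Pi=I$, by $\sqrt d$ and use (15). In the limit, $\langle A^\pi,(I-O)B\rangle\ge0$, that is, $\operatorname{tr}S_\pi\ge\operatorname{tr}(OS_\pi)$.

Maximizing over $O$ shows that the trace of $S_\pi$ equals its nuclear norm. This holds only for symmetric positive semidefinite matrices. ∎

**Lemma C.2.** *We have $\sqrt{\tau_\infty(1-\theta^2)}\,\langle A_2^\pi,B_3\rangle\le0$.*

*Proof.* Let $\omega'=(Z,\Gamma,g_0)$ be standard Gaussian. Independently, let $\Pi$ be uniform among the row permutations with $\Pi Y=Y$. Then $\omega=(\Pi Z,\Gamma,g_0)$ is also standard Gaussian. Since $\Pi R_1=R_1$, equation (7) gives
$$\mathsf X(\omega)-\Pi\mathsf X(\omega')=\sqrt{\tau(1-\theta^2)}\,(R_2-\Pi R_2)\Gamma.$$
When $\omega\in N_-$ and $\omega'\in N_+$, inequality (16) reads
$$\sqrt{\tau(1-\theta^2)}\,\Big\langle R_2^T\Pi U[\omega']-R_2^TU[\omega'],\ \frac{\Gamma W[\omega]}{\sqrt d}\Big\rangle\ge-o(1).\tag{17}$$

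Because $Y^TR_2=0$, each column $v$ of $R_2$ sums to zero on every observed class. For fixed $u$, the variable $v^T\Pi u$ is thus a sum of $k$ independent centered permutation statistics. The variance formula for such statistics gives
$$\mathbb E(v^T\Pi u)^2\le\frac{\|v\|^2\|u\|^2}{n/k-1}.$$
As $\Pi$ is independent of $\omega'$, it follows that $R_2^T\Pi U[\omega']\to0$ in probability. The lemma now follows from (14), (15) and (17). ∎

These two lemmas say nothing when $A=0$. In that case we create a small overlap by a change of measure.

**Lemma C.3.** *If $A=0$, then $B_3K^\pi B_3^T=0$.*

*Proof.* Put $D=B_3K^\pi$. It suffices to show $\langle D,B_3\rangle\le0$, since this is the trace of the positive semidefinite matrix $B_3K^\pi B_3^T$.

By (14), the set $E'=E_-\cap N_+$ has probability $e^{-o(n)}$. Fix $\eta\in(0,1)$. The constants $C_i$ below do not depend on $\eta$, and $n$ is large in terms of $\eta$.

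Let $H\in\mathbb R^{n\times k}$ have iid $\mathcal N(0,\eta^2/n)$ entries, independent of $\omega$. Put $\omega_H=(Z+H\Gamma,\Gamma,g_0)$, and define the event
$$\mathcal F=\big\{\omega_H\in E',\quad \|H\|_F\le C_1\eta,\quad \|H^TU[\omega_H]+\eta^2D\|_F\le\eta^3\big\}.$$

*Step 1: a lower bound on $\mathbb P(\mathcal F)$.* For fixed $H$ and $\Gamma$, change variables from $Z$ to $\tilde Z=Z+H\Gamma$. On $\mathcal F$ we have $\|\tilde Z\|_{op},\|\Gamma\|_F\le C\sqrt n$. The ratio of the Gaussian densities at $Z$ and $\tilde Z$ is therefore
$$\exp\Big(\langle\tilde Z,H\Gamma\rangle-\tfrac12\|H\Gamma\|_F^2\Big)\ge e^{-C_2\eta n}.$$
Consequently,
$$\mathbb P(\mathcal F)\ge e^{-C_2\eta n}\,\mathbb P(E')\inf_{\tilde\omega\in E'}\mathbb P_H\big(\|H\|_F\le C_1\eta,\ \|H^TU[\tilde\omega]+\eta^2D\|_F\le\eta^3\big).$$

Fix $\tilde\omega$ and write $U=U[\tilde\omega]$. The symmetric set
$$\mathcal H=\{H:\ \|H\|_F\le2\sqrt k\,\eta,\ \|H^TU\|_F\le\eta^3/2\}$$
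has probability at least $1/2$, because $\mathbb E\|H\|_F^2=k\eta^2$ and $\mathbb E\|H^TU\|_F^2=k\eta^2/n$.

By (15), its translate $\mathcal H-\eta^2UB_3^T$ lies inside the event under the infimum when $C_1=2\sqrt k+\|B_3\|_F$. By (2), the translate has probability at least $\frac12\exp(-n\eta^2\|B_3\|_F^2/2)$. Hence $\mathbb P(\mathcal F)\ge e^{-C_3\eta n}$.

*Step 2: resampling $\Gamma$.* Replace $\Gamma$ by an independent copy $\Gamma'$, keeping all other variables. This defines $\omega'_H$ and $\mathcal F'$. Conditional independence and Jensen's inequality give
$$\mathbb P(\mathcal F\cap\mathcal F')\ge\mathbb P(\mathcal F)^2\ge e^{-2C_3\eta n}.$$
The matrix $\Gamma'$ is independent of $(\omega,H)$, and $\|W[\omega_H]\|_F\le\sqrt k$. For a large constant $C_4$, the Gaussian tail bound therefore gives
$$\mathbb P\big(\mathcal F\text{ and }\|\Gamma'W[\omega_H]\|_F>C_4\sqrt{\eta d}\,\big)<e^{-2C_3\eta n}.$$
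So some outcome in $\mathcal F\cap\mathcal F'$ has $\|\Gamma'W[\omega_H]\|_F\le C_4\sqrt{\eta d}$.

At this outcome, $\mathsf X(\omega_H)-\mathsf X(\omega_H')=(R_3+H)(\Gamma-\Gamma')$. Inequality (16) with $\Pi=I$ becomes
$$\Big\langle(R_3+H)^TU[\omega'_H],\ \frac{(\Gamma-\Gamma')W[\omega_H]}{\sqrt d}\Big\rangle\ge-o(1).$$
Since $A=0$, the first factor is $-\eta^2D+O(\eta^3)+o(1)$. The second is $B_3+O(\sqrt\eta)+o(1)$. Letting $n\to\infty$ gives $\eta^2\langle D,B_3\rangle\le O(\eta^{5/2})$. Divide by $\eta^2$ and let $\eta\to0$. ∎

### C.4 Derivation of (12) and (13)

Let $\mathcal R$ be the range of $P$ in case (a), and $\mathbb R^k$ in case (b). The rows of $B$ lie in $\mathcal R$. We use the following fact.

> **(S)** Let $N\ne0$ be a matrix with $k$ columns. Suppose that $N=NP$ in case (a), or that $N$ has just one nonzero column in case (b). Then the rows of the matrices $N\pi^T$, over all $\pi$, span $\mathcal R$.

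This is clear in case (b). In case (a), a nonzero row has two unequal entries, say at $j$ and $\ell$. Subtracting the same row with these entries swapped gives a nonzero multiple of $e_j-e_\ell$, and the permutations of this vector span $\mathcal R$.

If $A=0$, Lemma C.3 and (S) with $N=K^{1/2}$ give $B_3=0$. Whenever $B_3=0$, both (12), with $t=0$, and (13) hold. So assume from now on that $A\ne0$ and $B_3\ne0$.

*Averaging over the classes.* Put $\alpha_i=\operatorname{tr}A_i/(k-1)$. The average of $\pi A_i\pi^T$ over $\pi$ commutes with all permutations, and its range lies in that of $P$. It therefore equals $\alpha_iP$. The average of the matrices $S_\pi$ is then $S=B(\alpha\otimes P)^T$.

Let $\zeta\in\mathbb R^3$ be orthogonal to $\alpha$, so that $S(\zeta\otimes I_k)=0$. Every $S_\pi$ is symmetric positive semidefinite, and so its kernel contains that of $S$. Thus, for all $\pi$,
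$$0=(\zeta\otimes I_k)^TS_\pi=\Big(\sum_i\zeta_iB_i\Big)(A^\pi)^T.$$
By (S) with $N=A$, we get $\sum_i\zeta_iB_i=0$. Since $B\ne0$, it follows that $\alpha\ne0$ and that, for a single matrix $B_*=PB_*$,
$$B_i=\alpha_iB_*,\qquad i=1,2,3.$$

By (S) again, the $S_\pi$ cannot all vanish. Hence $\operatorname{tr}S=\|\alpha\|^2\operatorname{tr}B_*>0$.

*The sign of $\alpha_2$.* The definition of $R_3$ gives
$$\alpha_3=\sqrt{\tau_\infty}\,\big(\theta\alpha_1+\sqrt{1-\theta^2}\,\alpha_2\big).\tag{18}$$
Average Lemma C.2 over $\pi$ and divide by $\operatorname{tr}B_*$. This yields
$$\sqrt{\tau_\infty(1-\theta^2)}\,\alpha_2\alpha_3\le0.$$
Multiplying (18) by $\alpha_3\ne0$, we get $\alpha_3^2\le\sqrt{\tau_\infty}\,\theta\alpha_1\alpha_3$, and so $\alpha_3^2\le\tau_\infty\theta^2\alpha_1^2$. Therefore
$$t:=\frac{|\alpha_3|}{\|\alpha\|}\le\frac{|\alpha_3|}{\sqrt{\alpha_1^2+\alpha_3^2}}\le\sqrt{\frac{\tau_\infty\theta^2}{1+\tau_\infty\theta^2}}=t_\infty.$$
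With $\xi=\operatorname{sign}(\alpha_3)\,\alpha/\|\alpha\|$, we have $t\sum_i\xi_iB_i=\alpha_3B_*=B_3$. This proves (12).

*The one-vs-all case.* Average only over those $\pi$ with $\pi e_{\ell_*}=e_j$. The average of $A_i^\pi$ is then $k\alpha_iPe_je_j^T$. By Lemma C.1, the matrix $(Be_j)(\alpha\otimes Pe_j)^T$ is symmetric positive semidefinite. Hence $Be_j=\chi_j\,\alpha\otimes Pe_j$ for some $\chi_j\ge0$. For $j\ne\ell$,
$$\langle B_3e_j,B_3e_\ell\rangle=-\chi_j\chi_\ell\,\alpha_3^2/k\le0.$$
This proves (13) and completes the proof of Theorem 4.2. ∎

## Appendix D. Proof of Theorem 4.1

Throughout, $\mu_j=\bar\mu+\sqrt{1-r}\,\Gamma^Te_j$, and a test point from class $j$ is $x=\mu_j+\sigma z$ with $z\sim\mathcal N(0,I_d)$. Since $\tau=\beta^2n/(kd)$, we have $t_*\to1$ and $a_*\to\infty$ as $\beta\to\infty$.

**Part 1.** By (7), the matrix $(X^TYP)^T$ is a positive multiple of
$$G_*:=\frac{R_1^T\mathsf X}{\sqrt{1+\tau\theta^2}}=\sqrt{1-t_*^2}\,G_1+t_*\Gamma.$$
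Multiplying the weights by $P$ does not change the predictions. The rescaled scores are
$$\frac{G_*x}{\sigma\sqrt d}=\beta\big(t_*Pe_j+O_P(d^{-1/2})\big)+\frac{G_*z}{\sqrt d},$$
and the last term is Gaussian with covariance $P+o_P(1)$.

Along a subsequence on which $\beta$ has a finite limit, the error is therefore $Q_k(t_*\beta/\sqrt2)+o_P(1)$. Along one on which $\beta\to\infty$, both the error and $Q_k(a_*)$ tend to zero. This proves part 1.

**Part 2.** We may assume $\epsilon\le1$. Choose $\beta_0$ such that $Q_k(a_*)\le\epsilon$ whenever $\beta>\beta_0$. Only $\beta\le\beta_0$ needs proof.

Apply Theorem 4.2 with a parameter $\epsilon'<\epsilon/\beta_0$, small enough that $\beta\le\beta_0$ implies $\sigma^2\ge\epsilon'n$. With the resulting $t$ and $\xi$, define the replacement means
$$m_j=\bar\mu+t\sqrt{1-r}\,G_\xi^Te_j.$$
By (4),
$$|(\mu_j-m_j)^T(\hat w_j-\hat w_\ell)|\le\beta\epsilon'\sigma(\nu_j+\nu_\ell).\tag{19}$$

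Suppose $(\hat W,b)$ assigns $\mu_j+\sigma z$ to $j$ with margin $\epsilon$. By (19), it also assigns $m_j+\sigma z$ to $j$. (A score difference with $\nu_j+\nu_\ell=0$ does not change at all.) Thus, for every $b$, $P_e^\epsilon(\hat W,b)$ is at least the Bayes error of the mixture with components $\mathcal N(m_j,\sigma^2I)$.

That Bayes error is a continuous function of the Gram matrix $t^2\beta^2G_\xi G_\xi^T/d$ of the vectors $(m_j-\bar\mu)/\sigma$. For any fixed tolerance, all $G_iG_{i'}^T/d$ are within that tolerance of $\delta_{ii'}P$, except with exponentially small probability. Uniformly in $t\le t_*$, $\xi$ and $\beta\le\beta_0$, the Bayes error is then at least
$$Q_k(t\beta/\sqrt2)-\epsilon\ge Q_k(a_*)-\epsilon.$$
This proves (5).

For (6), apply (5) with $\epsilon''=\epsilon^2/(2k)$. If $\hat W$ is $\epsilon$-separated, the difference of scores $j$ and $\ell$ is Gaussian with standard deviation at least $\epsilon\sigma(\nu_j+\nu_\ell)$. It falls in the interval $[0,\epsilon''\sigma(\nu_j+\nu_\ell))$ with probability at most $\epsilon''/\epsilon$. Hence
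$$P_e(\hat W,b)\ge P_e^{\epsilon''}(\hat W,b)-\epsilon/2\ge Q_k(a_*)-\epsilon.$$

**Part 3.** If $k=2$ and (A5a) holds, then $\|\hat w_1-\hat w_2\|=\sqrt2\,\|\hat WP\|_F$. So $\hat W$ is always $2^{-1/2}$-separated.

If $\sigma^2=o(n)$, then $Q_k(a_*)\to0$, and there is nothing to prove. The first-order comparison of margins made in [1] also holds in this regime: by Cauchy–Schwarz, every $W$ satisfies $a(W)\le\beta\|\Gamma\|_F/\sqrt{2(k-1)d}=(1+o_P(1))a_*$.

If $c=0$, then by (8) the data depend only on $(\mathsf X_0,G_*)$, which is independent of $\Gamma-t_*G_*$. Except with exponentially small probability, for all $j$ and $\ell$,
$$\|(\Gamma-t_*G_*)(\hat w_j-\hat w_\ell)\|\le\epsilon'\sqrt d\,\|\hat w_j-\hat w_\ell\|.$$
Repeat the proof of part 2 with $t_*G_*$ in place of $tG_\xi$, and with $\|\hat w_j-\hat w_\ell\|$ in place of $\nu_j+\nu_\ell$. The separation condition then holds trivially. ∎

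## Appendix E. Proof of Corollary 4.3

For $N\in\mathcal G$, put
$$\psi(N,W)=\frac{\operatorname{tr}(NW)}{\sqrt{(k-1)d}\,\|WP\|_F},\qquad\psi(N)=\sup_{W\in\mathcal C}\psi(N,W).$$
Then $a(W)=\beta\,\psi(\Gamma,W)/\sqrt2$, and $\mathfrak w(\mathcal C)=\mathbb E\psi(\Gamma)\ge0$.

Since $\operatorname{tr}(NW)=\operatorname{tr}(NWP)$, the function $\psi(\cdot)$ is $d^{-1/2}$-Lipschitz. Thus $\psi(G_\xi)=\mathfrak w(\mathcal C)+o_P(1)$ for each $\xi$. The map $\xi\mapsto\psi(G_\xi)$ is $O_P(1)$-Lipschitz, so a finite net makes this uniform in $\xi$.

If $\hat W$ is $\epsilon$-separated, then $\nu_\ell\le\sqrt2\,\|\hat WP\|_F/\epsilon$ for all $\ell$. Also, $\operatorname{tr}(N\hat W)=\sum_\ell\nu_\ell(N\bar W)_{\ell\ell}$ for $N\in\mathcal G$. For $\hat W\in\mathcal C$, Theorem 4.2 with a small parameter $\epsilon'$ therefore gives
$$\psi(\Gamma,\hat W)\le t\,\psi(G_\xi)+O(\epsilon'/\epsilon)\le t_*\mathfrak w(\mathcal C)+O(\epsilon'/\epsilon)+o_P(1).$$
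This proves the upper bound.

For the converse, $W^\flat$ is a function of $G_*$, which is independent of $\Gamma-t_*G_*$. Hence
$$\psi(\Gamma,W^\flat)=t_*\psi(G_*,W^\flat)+o_P(1)=t_*\mathfrak w(\mathcal C)+o_P(1).\qquad∎$$

## Appendix F. Proof of Theorem 4.4

Here $\tau$, $\beta$ and $\kappa=n/d$ are constants. By (7), the columns of $\mathsf X$ are iid $\mathcal N(0,\Sigma)$, where
$$\Sigma=I+R_3R_3^T+\tau_0^2\,\mathbf 1\mathbf 1^T/n.$$

Let $\Lambda=\mathsf X\mathsf X^T/d$. Then $\mathbb E\Lambda=\Sigma$ and $\mathbb E\Lambda^2=(1+\frac1d)\Sigma^2+\frac{\operatorname{tr}\Sigma}{d}\Sigma$. For deterministic unit vectors $u$ and $v$, the Gaussian Poincaré inequality shows that $u^T\Lambda v$ and $u^T\Lambda^2v$ have variance $O(1/d)$. Thus
$$u^T\Lambda v=u^T\Sigma v+o_P(1),\qquad u^T\Lambda^2v=u^T(\Sigma^2+\kappa\Sigma)v+o_P(1).\tag{20}$$

From Appendix A, we have $\Sigma R_3=(1+\tau)R_3$, $R_3^TR_1=\sqrt\tau\,\theta P$, and
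$$R_1^T\Sigma R_1=(1+\tau\theta^2)P,\qquad R_1^T\Sigma^2R_1=\big(1+(2\tau+\tau^2)\theta^2\big)P.$$

The matrix $W_hP$ is a positive multiple of $W=\mathsf X^T(I+h\Lambda)R_1/\sqrt d$. Gaussian regression gives $\Gamma=R_3^T\mathsf X/(1+\tau)+\Gamma^\perp$, with $\Gamma^\perp$ independent of $\mathsf X$. By (20), and since $\|\Lambda\|_{op}$ is bounded with high probability,
$$\frac{\Gamma W}{\sqrt d}=\sqrt\tau\,\theta\big(1+h(1+\tau+\kappa)\big)P+o_P(1),$$
$$W^TW=\Big[(1+\tau\theta^2)(1+2h\kappa)+2h\big(1+(2\tau+\tau^2)\theta^2\big)\Big]P+O(h^2)+o_P(1).$$
Regressing $g_0$ on $\mathsf X$ in the same way gives $W^T\bar\mu/\sigma=o_P(1)$, because $\mathbf 1$ is an eigenvector of $\Sigma$ orthogonal to the columns of $R_1$.

The error is a smooth function of the means and the covariance of the score differences, and this covariance is nonsingular in the limit at $h=0$. Hence
$$P_e(W_h)=Q_k\big(a_*(1+hs)\big)+O(h^2)+o_P(1),$$
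where
$$s=1+\tau-\frac{1+(2\tau+\tau^2)\theta^2}{1+\tau\theta^2}=\frac{\tau(1-\theta^2)}{1+\tau\theta^2}.$$
Since $c>0$, we have $s>0$. As $Q_k'<0$, the first claim follows.

For $k=2$, let $y=Y_1-Y_2$, and minimize the convex function
$$-2y^TXw_1-y^TXw_2+\frac{h}{2d\sigma^2}\|Xw_2\|^2+\frac12\|W\|_F^2.$$
The solution is $w_1=2X^Ty$ and $w_2=(I+\frac{h}{d\sigma^2}X^TX)^{-1}X^Ty$. With high probability,
$$w_1-w_2=W_h(e_1-e_2)+O(h^2)\,\|X^Ty\|.$$
The norms $\|\mu_j\|/\sigma$ are bounded with high probability, so this perturbation changes the error by $O(h^2)$. The gain of order $h$ is therefore preserved. ∎
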